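# Probabilistic inference without moralization: the trek width of a Bayesian network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard inference in Bayesian networks is exponential in the treewidth of the moral graph. Tensor decompositions avoid moralization, but they require conditional probability tables (CPTs) of low rank, and the rank becomes the base of the exponential. We show that approximate inference needs neither moralization nor low rank if the evidence is drawn from the model, or if all CPT entries are bounded away from zero. We introduce the *trek width* $w$ of a directed acyclic graph with observed nodes. It is at most the number of findings and at most one plus the treewidth of the unmoralized graph. For $n$ variables with at most $d$ states, and arbitrary CPTs that can be sampled and evaluated, a randomized algorithm estimates the probability of evidence and samples the posterior in time $d^{O(w)}\mathrm{poly}(n)/\varepsilon^2$. Its error is $\varepsilon$ on average over evidence drawn from the model. If all entries are at least $\eta$, time $\eta^{-O(w)}\mathrm{poly}(n)/\varepsilon^2$ suffices for every evidence. Conversely, if learning sparse parities with noise is exponentially hard, then on every fixed graph with $w\ge3$ posterior sampling needs time $d^{\Omega(w/\log w)}$ as $d$ grows, even on average. For noisy-threshold networks and evidence drawn from the model, the algorithm replaces the number of parents by a constant in the base of the exponential. Under the Exponential Time Hypothesis this is impossible for arbitrary evidence.

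*Keywords:* Bayesian networks, Probabilistic inference, Noisy-threshold models, Treewidth, Sequential Monte Carlo

## 1. Introduction

A Bayesian network on a directed acyclic graph $G=(V,E)$ represents the distribution

$$P(x)=\prod_{v\in V}P(x_v\mid x_{pa(v)}).$$

Given the values $e$ of a set $O\subseteq V$ of *findings*, the tasks are to compute $P(e)$ and to answer queries about $P(\cdot\mid e)$. The junction tree method [1] first connects all parents of each node. Its cost is exponential in the treewidth of the resulting moral graph, so a single node with many parents makes it intractable.

Many methods avoid this step for special CPTs. They include Quickscore for noisy-or [2], parent divorcing [3], the factorization of noisy-max [4], and recursive cardinality models [5]. The CP tensor decomposition [6] replaces moralization by one auxiliary variable per table. Vomlel and Tichavský [7] constructed such decompositions for noisy-threshold models. In a two-layer network their method works on the *skeleton*, that is, on $G$ with edge directions dropped. Their auxiliary variables have about $k$ states, where $k$ is the number of parents, and they showed that for general thresholds the number of states must grow linearly with $k$. A skeleton of treewidth $h$ therefore costs up to about $k^{h+1}$, compared with $2^{h+1}$ for noisy-or.

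This raises the question of whether the factor $k$, or any local structure at all, is needed. For exact inference, moral treewidth is essentially unavoidable on general tables [8, 9]. Among approximate methods, the algorithm of Dagum and Luby [10] handles tables without extreme probabilities on any graph, but is exponential in the number of findings.

We answer the question for evidence that is distributed as the model predicts. No local structure is needed, and the cost is governed by a graph parameter that can be much smaller than even the treewidth of the skeleton. Under a hardness assumption, this parameter gives the correct exponent on every graph, up to a logarithmic factor. The idea is that a finding with thousands of parents still reveals only one symbol. Observing it can change the posterior enormously, but only for values that are correspondingly unlikely to be observed.

This paper is organized as follows. Section 2 defines trek width and states the main results. Section 3 constructs nested separations of the graph, and Section 4 gives the algorithm. Section 5 presents the lower bound. Section 6 compares the algorithm with the CP decomposition, and Section 7 relates it to other sampling methods. The two longest proofs are in the appendices.

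## 2. Trek width and main results

Let $n=|V|$ and $m=|O|\ge2$. Nodes outside $O$ are *hidden*. Every variable has at most $d$ states, where $d\geq2$. A *table call* either evaluates $P(x_v\mid x_{pa(v)})$ or draws $x_v$ from it. Running times count table calls, arithmetic operations and random draws. For noisy-threshold tables, a call takes time polynomial in the number of parents.

**Definition 1.** A *trek* is the union of two directed paths that start at the same hidden node, called its top, end at two different findings, and contain no other finding. For $Y\subseteq O$, let $\tau(Y)$ be the minimum size of a set $B\subseteq V$ that meets every trek between $Y$ and $O\setminus Y$. The set $B$ may contain findings.

Separation of treks was introduced in [11] to describe ranks of covariance matrices in Gaussian models.

**Definition 2.** A *cluster tree* is a rooted binary tree whose leaves are the findings. Its vertices are called *clusters*, and $Y_t$ is the set of leaves below cluster $t$. The *trek width* $w$ of $(G,O)$ is the least positive integer such that some cluster tree has $\tau(Y_t)\le w$ for all $t$.

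**Lemma 1.** *If the skeleton has treewidth $h$, then $w\le\min\{m,h+1\}$.*

*Proof.* The choice $B=Y$ gives $\tau(Y)\le|Y|$. For the other bound, root a tree decomposition and attach each finding as a new leaf to a bag containing it. Duplicate bags to make the tree binary, and suppress the parts not needed to connect the new leaves. For a non-leaf cluster $t$, its bag meets every connected subgraph that contains findings from both $Y_t$ and $O\setminus Y_t$. Treks are connected. For a leaf, $\tau(Y_t)\le1$. □

**Example 1.** A polytree has $w\le2$, whatever its in-degrees.

**Example 2.** Add to a network an arbitrary acyclic graph of new hidden nodes and one new finding $y$. New nodes may have old nodes as parents, but not as children. Every new trek contains $y$, so $w$ grows by at most one. The treewidth of the skeleton can grow arbitrarily.

For a randomized algorithm that returns an estimate $\widehat P(e)$ and a configuration $\xi$, write

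$$\mathrm{err}(e)=\mathbb E\left(\frac{\widehat P(e)}{P(e)}-1\right)^2,\qquad \mathrm{tv}(e)=\big\|\mathrm{Law}(\xi)-P(\cdot\mid e)\big\|_{TV}.$$

Sums over $e$ range over evidence of positive probability unless stated otherwise.

**Theorem 1.** *There is a randomized algorithm with the following guarantees for $0<\varepsilon\le1$. Its estimate $\widehat P(e)$ is unbiased.*

*(A) For arbitrary CPTs, in time $d^{O(w)}\mathrm{poly}(n)/\varepsilon^2$ it achieves*

$$\sum_eP(e)\,\mathrm{err}(e)\le\varepsilon^2,\qquad \sum_eP(e)\,\mathrm{tv}(e)\le\varepsilon .$$

*(B) If all CPT entries are at least a given $\eta>0$, then in time $\eta^{-O(w)}\mathrm{poly}(n)/\varepsilon^2$ it achieves $\mathrm{err}(e)\le\varepsilon^2$ and $\mathrm{tv}(e)\le\varepsilon$ for every $e$.*

Posterior marginals are obtained, with additive error, by repeating the algorithm. In (A) the error of $\widehat P(e)$ is relative, although $P(e)$ is typically exponentially small in $m$.

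The converse uses the following assumption on learning sparse parities with noise. Arithmetic in it is modulo two.

**Assumption 1.** There are constants $c>0$, $\Delta$, and a rational $p\in(0,1/4)$ with the following property. For all large $M$ there is a binary matrix $H$ with $M$ rows, at most $\Delta$ ones per row and at most $M^{1/4}$ ones per column, for which this task is hard. The input is $Ha+\zeta$, where $a$ is uniform and the bits of $\zeta$ are independent with mean $p$. The goal is to find $a'$ such that $Ha'$ is within Hamming distance $2pM$ of the input. Hard means that no circuit of size $2^{cM}$ succeeds with probability at least $1/2$.

The usual candidates are random sparse matrices with a large constant ratio of rows to columns. The assumption is an exponential-time form of the hardness of this problem, which was studied in [12].

**Theorem 2.** *Under Assumption 1 there is $\alpha>0$ with the following property. Fix any $(G,O)$ of trek width $w\ge3$. No randomized algorithm running in time $O(d^{\alpha w/\log w})$, as $d\to\infty$, achieves $\sum_eP(e)\,\mathrm{tv}(e)\le1/4$ on all networks with graph $G$. This holds even for tables whose calls take time polynomial in $\log d$.*

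## 3. Nested separations

For $R\subseteq V$, let $\partial R$ be the set of hidden nodes outside $R$ that have a child in $R$.

**Definition 3.** A *separation* for $Y\subseteq O$ is a pair $(R,R')$ of disjoint subsets of $V$ with $R\cap O\subseteq Y$ and $R'\cap O\subseteq O\setminus Y$. Its *order* is

$$|\partial R|+|\partial R'|+|O\setminus(R\cup R')|.$$

The minimum order is denoted by $\kappa(Y)$.

**Lemma 2.**

*(A) $\tau(Y)\le\kappa(Y)\le2\tau(Y)$.*

*(B) The function $\kappa$ is symmetric, submodular and computable in polynomial time. It satisfies $\kappa(\emptyset)=0$ and $\kappa(\{y\})\le1$.*

*(C) Given a cluster tree, one can find in polynomial time minimum-order separations $(R_t,R'_t)$ for the sets $Y_t$, equal to $(V,\emptyset)$ at the root, such that*

$$\begin{aligned}&R_s\subseteq R_t,\quad R'_t\subseteq R'_s&&\text{if $s$ is below $t$},\\&R_s\subseteq R'_t&&\text{if $s$ and $t$ are incomparable.}\end{aligned}\tag{1}$$

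*Proof.* (A) Given a separation, put $B=\partial R\cup\partial R'\cup(O\setminus(R\cup R'))$. If a trek between $Y$ and $O\setminus Y$ avoided $B$, one of its paths would lie in $R$ and the other in $R'$. This is impossible because they share the top.

Conversely, let $B$ meet all these treks. Let $R$ consist of the nodes having a directed path to a finding in $Y$ that avoids $B$ and contains no other finding. Define $R'$ likewise for $O\setminus Y$. These sets are disjoint, both boundaries lie in $B\setminus O$, and $O\setminus(R\cup R')=B\cap O$.

(B) The order equals $f(R)+f(R')+m$, where

$$f(R)=|\partial R|-|R\cap O|=|(R\cup pa(R))\setminus O|-|R|$$

is submodular. If $(R,R')$ and $(S,S')$ are separations for $Y$ and $Z$, then

$$(R\cap S,\ R'\cup S')\quad\text{and}\quad(R\cup S,\ R'\cap S')\tag{2}$$

are separations for $Y\cap Z$ and $Y\cup Z$. The sum of their orders is at most that of the original two. Thus $\kappa$ is submodular.

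Symmetry is immediate. The separations $(\emptyset,V)$ and $(\emptyset,V\setminus\{y\})$ give the stated values. For fixed $Y$, the pairs $(R,V\setminus R')$ are closed under componentwise union and intersection. Computing $\kappa(Y)$ is therefore submodular minimization over a lattice of sets, which takes polynomial time [13].

(C) For each non-root cluster, choose a separation of minimum order and, subject to that, of minimum $|R|-|R'|$. This is again submodular minimization.

Let $(R,R')$ be the choice for $Y$, and let $(S,S')$ be any minimum-order separation for a set $Z\supseteq Y$. Both separations in (2) then have minimum order. Our choice forces $R\subseteq S$ and $S'\subseteq R'$. This gives the first line of (1). For the second, take $Y=Y_s$, $Z=O\setminus Y_t$ and $(S,S')=(R'_t,R_t)$. □

The *$\kappa$-width* of a cluster tree is $\max_t\kappa(Y_t)$. A set $W\subseteq O$ is *well linked* if

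$$\kappa(Y)\ge\min\{|W\cap Y|,|W\setminus Y|\}\quad\text{for all }Y\subseteq O.$$

We use two results of Oum and Seymour [14], which hold for every integer-valued function with the properties in Lemma 2(B).

- If the minimum $\kappa$-width is $q$, a tree of $\kappa$-width at most $3q+1$ can be found in time $2^{O(q)}\mathrm{poly}(n)$.
- If the minimum $\kappa$-width exceeds $q\ge2$, there is a well-linked set of size $q$.

In particular, we can find a cluster tree of $\kappa$-width at most some $\omega$ with $1\le\omega\le6w+1$.

## 4. Inference with arbitrary tables

Fix such a tree, its separations from Lemma 2(C), and the evidence $e$. Findings always take the values $e$. For a cluster $t$, with $s$ ranging over its children, put

$$\begin{aligned}H_t&=(R_t\cup\partial R_t)\setminus O,& I_t&=\partial R_t\cup(\partial R'_t\cap R_t),\\ C_t&=R_t\setminus\bigcup_sR_s,& K_t&=\bigcup_sI_s\setminus I_t.\end{aligned}$$

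We call $I_t$ the *interface* of $t$. We have $|I_t|\le\omega$ and $|K_t|\le2\omega$, and the sets $C_t$ partition $V$.

For each child $s$,

$$(I_t\cup K_t)\cap R_s\subseteq I_s.\tag{3}$$

Indeed, a node of $R_s$ that lies in $I_t$ or in the interface of the sibling $s'$ has a child in $R'_t$ or in $R_{s'}$. Both sets lie in $R'_s$ by (1).

For a configuration $z$ of $H_t$, define

$$\gamma_t(z)=\prod_{v\in R_t}P(z_v\mid z_{pa(v)}),\qquad g_t(z)=\prod_{v\in C_t}P(z_v\mid z_{pa(v)}).$$

Thus $\gamma_t=g_t\prod_s\gamma_s$, where arguments are restricted as necessary. At the root, $\gamma_t$ has total mass $P(e)$.

The algorithm approximates $\gamma_t$ by a weighted sample $\widehat\gamma_t$. Write $\widehat Z_t(b)$ for the mass of $\widehat\gamma_t$ on configurations with $z_{I_t}=b$.

**Algorithm.** Process the clusters from the leaves upward. At $t$, for each configuration $b$ of $I_t$, generate $N$ independent particles as follows.

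1. Set $z_{I_t}=b$, and draw $z_{K_t}$ uniformly from its $J_t$ possible configurations.
2. For each child $s$, draw $z_{H_s}$ from $\widehat\gamma_s$ conditioned on the value $z_{I_s}$. If $\widehat Z_s(z_{I_s})=0$, give the particle weight zero and stop.
3. Draw the remaining hidden nodes of $C_t$ from their tables, in topological order.
4. Give $z$ the weight
$$\frac{J_t}{N}\ \prod_s\widehat Z_s(z_{I_s})\prod_{v\in C_t\cap(I_t\cup K_t\cup O)}P(z_v\mid z_{pa(v)}).$$

At the root, return the total weight as $\widehat P(e)$, and draw $\xi$ in proportion to the weights. If all weights vanish, return any configuration as $\xi$.

By (3), step 2 is consistent with step 1. Given the samples at the children, the expectation of $\widehat\gamma_t(z)$ is

$$\mu_t(z)=g_t(z)\prod_s\widehat\gamma_s(z).\tag{4}$$

The two children have independent samples, so $\mathbb E\widehat\gamma_t=\gamma_t$ by induction. The running time is $Nd^{\omega}\mathrm{poly}(n)$.

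**Proposition 1.** *For arbitrary CPTs,*

$$\sum_eP(e)\,\mathrm{err}(e)\le\left(1+\frac{d^{5\omega}}N\right)^{2m}-1.$$

*If all entries are at least $\eta$, then $\mathrm{err}(e)\le(1+\eta^{-5\omega}/N)^{2m}-1$ for every $e$.*

The proof is in Appendix A.

*Proof of Theorem 1.* Let $D=d^{5\omega}$ in case (A) and $D=\eta^{-5\omega}$ in case (B). In case (B) we may take $d\le1/\eta$. With $N=\lceil4mD/\varepsilon^2\rceil$, the bounds of Proposition 1 are at most $\exp(\varepsilon^2/2)-1\le\varepsilon^2$.

Let $\widehat\gamma$ be the sample at the root. For any set $F$ of configurations,

$$\Pr(\xi\in F)\ \ge\ \mathbb E\,\frac{\widehat\gamma(F)}{\max\{\widehat P(e),P(e)\}}\ \ge\ P(F\mid e)-\mathbb E\left(\frac{\widehat P(e)}{P(e)}-1\right)_+ .$$

Hence $\mathrm{tv}(e)\le\sqrt{\mathrm{err}(e)}$. The Cauchy–Schwarz inequality gives the averaged bound. □

## 5. Necessity of small trek width

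A *chain* from $y_0$ to $y_L$ is a sequence of treks joining distinct findings $y_0,y_1,\ldots,y_L$ consecutively. The *load* of a node is the number of these treks that contain it.

**Lemma 3.** *Let $W$ be well linked, with $q=|W|\ge2$. Split it into $W_1,W_2$ with sizes differing by at most one. For each $(y,y')\in W_1\times W_2$ there is a distribution on chains from $y$ to $y'$ such that, for a uniformly random pair, every node has expected load $O(\log q/q)$.*

The proof is in Appendix B. We use the lemma to place a system of noisy parities inside the network. This strategy follows the embedding of constraint problems by concurrent flows in [9]. Passing parities through masked local outputs is related to the encodings in [15].

*Proof of Theorem 2.* The minimum $\kappa$-width is at least $w$, so there is a well-linked set of size $q=w-1$. Take $H$ from Assumption 1, with $M$ large, and discard its zero columns.

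*Routing.* Assign each column $j$ to a uniform finding in $W_1$ and each row $i$ to a uniform finding in $W_2$, independently. For each entry $H_{ij}=1$, draw a chain between the assigned findings using Lemma 3.

The expected total load of each node is $O(M\log q/q)$. Each chain has a bounded number of treks, since $G$ is fixed, and it is independent of all but $O(M^{1/4})$ other chains. The variance of each total load is therefore $O(M^{5/4})$. By Chebyshev's inequality, we can fix a routing in which every total load is $O(M\log q/q)$ and every finding receives $O(M/q)$ rows.

*Tables.* For each trek of each chain, its top generates a fresh uniform bit, which is copied along the trek to both findings. The state of a hidden node is the list of bits it carries.

The finding assigned to column $j$ privately draws a uniform bit $a_j$. If the chain for $(i,j)$ carries the bits $u_1,\ldots,u_L$, its findings $y_0,\ldots,y_{L-1}$ output, respectively,

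$$a_j+u_1,\quad u_1+u_2,\quad\ldots,\quad u_{L-1}+u_L.\tag{5}$$

The finding assigned to row $i$ privately draws a bit $\zeta_i$ of mean $p$. It outputs $\zeta_i$ plus the last bits of all chains of that row. The state of a finding is the list of its outputs.

Thus $\log_2d=O(M\log q/q)$. The private bits of a finding are determined by its state and the states of its parents. Table calls therefore take time polynomial in $M$. By padding the states if necessary, this is polynomial in $\log d$.

*Reduction.* The outputs (5) are uniform and independent of $(a,\zeta)$. The output for row $i$ equals $(Ha+\zeta)_i$ plus all outputs (5) of the chains of that row. Given $Ha+\zeta$, we can therefore generate evidence with exactly the distribution of the model.

Every configuration of positive posterior probability determines $a',\zeta'$ with $Ha'+\zeta'=Ha+\zeta$. For an exact posterior sample, $\zeta'$ has the prior distribution after averaging over evidence. Its weight is then at most $2pM$ with probability $1-o(1)$.

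A sampler with average error $1/4$ thus solves the task of Assumption 1 with probability $3/4-o(1)$. Its running time is $O(d^{\alpha w/\log w})=2^{O(\alpha)M+O(1)}$. For small $\alpha$ and large $M$, the reduction gives a circuit of size less than $2^{cM}$, a contradiction. □

## 6. Comparison with the CP decomposition

Consider a two-layer noisy-threshold network with binary variables, at most $k$ parents per finding, and skeleton treewidth $h$. The CP decomposition gives exact answers for every evidence in time $k^{O(h)}\mathrm{poly}(n)$. Lemma 1 and Theorem 1 give the following.

**Corollary 1.** *On average over evidence drawn from the model, approximate inference in these networks takes time $2^{O(h)}\mathrm{poly}(n)/\varepsilon^2$, for arbitrary priors, thresholds and noise.*

The same bound holds for any number of layers, and for tables of arbitrarily high rank whose calls take polynomial time. In particular, it is polynomial for $h=O(\log n)$.

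Some restriction on the evidence or the tables is necessary. The next proposition shows that the exponent of the CP bound has the right order in the worst case, even for multiplicative approximation.

**Proposition 2.** *Under the Exponential Time Hypothesis, no algorithm decides whether $P(e)>0$ in time $F(h)\,n^{o(h)}$, for any computable $F$, in two-layer networks with uniform priors and deterministic threshold findings. Under the randomized version of the hypothesis, this also holds for randomized algorithms.*

*Proof.* Under the hypothesis, a clique of size $c$ in a graph on $\{1,\ldots,\nu\}$ cannot be found in time $F(c)\nu^{o(c)}$ [16]. We first reduce this problem to networks with exactly $\ell$-out-of-$k$ findings, all observed to be true.

List the pairs $i<j$ from $\{1,\ldots,c\}$ in any order, calling each a *stage*. At each stage, introduce a selector variable for every ordered pair $(u,v)$ of adjacent vertices. One finding requires exactly one selector of the stage to be true. Make $2\nu$ copies of each selector by taking alternate variables on a path of exactly 1-out-of-2 findings.

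For consecutive stages containing $i$, introduce a *link* finding that requires exactly $\nu$ true parents. A selector that assigns vertex $u$ to index $i$ supplies $u$ copies to the next link of $i$ and $\nu-u$ copies to the previous link, where these exist. A link is satisfied exactly when its two stages assign the same vertex to $i$. Hence $P(e)>0$ exactly when the clique exists.

At any stage, at most $c+2$ links involve that stage or pass over it. After removing them and the selector finding, the rest of the stage is a disjoint union of paths. The skeleton therefore has treewidth $O(c)$.

Finally, replace each exact finding by two threshold findings, at $\ell$ and $\ell+1$, observed to be true and false. This at most doubles the bags. □

## 7. Relationship to other sampling methods

The algorithm is a stratified form of divide-and-conquer sequential Monte Carlo [17]. Combining enumeration with sampling also underlies cutset sampling [18], and storing samples for each state of a dynamic program is used in approximate counting for automata [19]. Expanding a second moment over the places where two particle histories coincide is due to Cérou, Del Moral and Guyader [20].

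The new step in our analysis bounds each term of this expansion by a probability in a network with a few tables removed. Summing over the evidence then eliminates all dependence on the CPTs. This requires neither mixing assumptions nor lower bounds on the weights. Part (B) of Theorem 1 replaces the number of findings in the exponent of [10] by the trek width.

## 8. Conclusions

For evidence drawn from the model, approximate inference takes time $d^{O(w)}\mathrm{poly}(n)/\varepsilon^2$ for arbitrary tables that can be sampled and evaluated. Under Assumption 1, the exponent for posterior sampling is optimal on every graph with $w\ge3$, up to a factor $O(\log w)$, as the number of states grows. For tables bounded away from zero, a corresponding upper bound holds for every evidence.

The constants in our exponents are large, and we have not tested the algorithm experimentally. Part (A) gives no guarantee for evidence that the model considers very unlikely. It remains open whether a lower bound like Theorem 2 holds on every graph for binary variables.

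## Appendix A. Proof of Proposition 1

We repeatedly use the following fact. For any $S\subseteq V$, and any fixed values outside $S$, the product of the tables of $S$ sums to one over all configurations of $S$. This follows by summing in reverse topological order.

**Step 1: a recursion.** Put $\theta=d^{2\omega}/N$. Given the samples at the children, the particles at $t$ are independent. A particle $z$ has weight at most $\theta\prod_s\widehat Z_s(z_{I_s})$. Separating pairs of different particles from pairs of identical particles, and using (4), gives

$$\mathbb E\big[\widehat\gamma_t(x)\widehat\gamma_t(z)\mid\text{children}\big]\le\mu_t(x)\mu_t(z)+\theta\,\mathbf 1[z=x]\,\mu_t(x)\prod_s\widehat Z_s(x_{I_s}).$$

Fix a full configuration $x$ with $x_O=e$ and $P(x)>0$. Define

$$\nu_t(z)=\frac{\mathbb E[\widehat\gamma_t(x)\widehat\gamma_t(z)]}{\gamma_t(x)},\qquad \bar\nu_t=\sum_{z:\,z_{I_t}=x_{I_t}}\nu_t(z).$$

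Independence of the children yields

$$\nu_t(z)\le g_t(z)\prod_s\nu_s(z)+\theta\,\mathbf 1[z=x_{H_t}]\prod_s\bar\nu_s.\tag{A.1}$$

Configurations of probability zero receive no weight, so

$$\mathbb E\widehat P(e)^2=\sum_xP(x)\,\bar\nu_{\rm root}.\tag{A.2}$$

Here $\bar\nu_{\rm root}$ depends on $x$.

**Step 2: expansion.** Expand (A.1) throughout the tree. A term is specified by the set $A$ of clusters at which the second summand is chosen.

Let $\mathcal S$ consist of the root and all children of members of $A$, with the members of $A$ themselves removed. For $s\in\mathcal S$, let $U_s$ be the set of highest members of $A$ below $s$, and put

$$\Omega_s=R_s\setminus\bigcup_{u\in U_s}R_u.$$

The sets $\Omega_s$ for $s\in\mathcal S$, together with the sets $C_t$ for $t\in A$, partition $V$. The expansion is

$$\bar\nu_{\rm root}\le\sum_A\theta^{|A|}\prod_{s\in\mathcal S}F_s,\qquad F_s=\sum_z\prod_{v\in\Omega_s}P(z_v\mid z_{pa(v)}).\tag{A.3}$$

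In $F_s$, the configuration $z$ of $H_s$ must agree with $x$ on $I_s$ and on $H_u$ for all $u\in U_s$. We call these nodes *pinned* in $F_s$. Every hidden parent of $\Omega_s$ that lies outside $\Omega_s$ is pinned.

**Step 3: removing a few tables.** Fix $A$. Let $B$ be the union of the sets

$$\partial R_t\cup\partial R'_t\cup\big(O\setminus(R_t\cup R'_t)\big)$$

over all $t\in A$ and all their children, together with the findings that are leaves in $A$. Then $|B|\le3\omega|A|$.

For a configuration $\beta$ of $B\setminus O$, define

$$Z(\beta,e)=\sum_{z:\ z_{B\setminus O}=\beta,\ z_O=e}\ \prod_{v\notin B}P(z_v\mid z_{pa(v)}).$$

We claim that

$$\prod_{s\in\mathcal S}F_s\le\sum_\beta Z(\beta,e).\tag{A.4}$$

To prove this, put

$$D_s=\Big(R_s\cap\bigcap_{u\in U_s}R'_u\Big)\setminus B\ \subseteq\ \Omega_s.$$

These sets have three properties.

(i) *Every hidden parent of $D_s$ lies in $D_s\cup B$.* A hidden parent outside the displayed intersection lies in $\partial R_s$ or in some $\partial R'_u$. These sets are contained in $B$.

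(ii) *Every finding $y\notin B$ lies in some $D_s$.* Suppose $y\in C_t$ with $t\in A$. Then either $t$ is the leaf $y$, or $y\in Y_{t'}\setminus R_{t'}$ for a child $t'$, in which case also $y\notin R'_{t'}$. Both cases give $y\in B$. Hence $y\in\Omega_s$ for some $s$. For each $u\in U_s$ we have $y\notin R_u$ and $y\notin B$, so $y\in R'_u$.

(iii) *If a hidden node $v\in\Omega_{s'}$ has a child $v'\in D_s$, with $s\ne s'$, then $v$ is pinned in $F_{s'}$.* There are three cases.

- If $s$ is below $s'$, it is below some $u\in U_{s'}$. Then $v'\in R_u$ and $v\notin R_u$, so $v\in\partial R_u\subseteq H_u$.
- If $s'$ is below $s$, it is below some $u\in U_s$. Then $v'\in R'_u\subseteq R'_{s'}$ by (1).
- If $s$ and $s'$ are incomparable, then $v'\in R_s\subseteq R'_{s'}$ by (1).

In the last two cases, $v\in\partial R'_{s'}\cap R_{s'}\subseteq I_{s'}$.

Now group the terms of $F_s$ by their values $\beta_s$ on the hidden nodes of $B\cap\Omega_s$. These values agree with $x$ at pinned nodes. For fixed $\beta_s$ and fixed values on $D_s$, the tables of $D_s$ are determined by (i), and the product of the tables of $\Omega_s\setminus D_s$ sums to at most one. Therefore

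$$F_s\le\sum_{\beta_s}G_s(\beta_s),\qquad G_s(\beta_s)=\sum_{z_{D_s\setminus O}}\prod_{v\in D_s}P(z_v\mid z_{pa(v)}).$$

In $G_s$, hidden parents in $B\cap\Omega_s$ take their values from $\beta_s$, and those outside $\Omega_s$ take their values from $x$.

Combine a tuple $(\beta_s)$ into one configuration $\beta$ of $B\setminus O$, using $x$ on the sets $C_t$ with $t\in A$. Different tuples give different $\beta$. By (iii), every value used by any $G_s$ on $B\setminus O$ agrees with $\beta$.

By (i) and (ii), the nodes outside $B\cup\bigcup_sD_s$ are hidden and have no child in any $D_s$. Their tables sum to one in $Z(\beta,e)$. Consequently $\prod_sG_s(\beta_s)=Z(\beta,e)$, which proves (A.4).

**Step 4: summation.** The right side of (A.4) does not depend on $x$. Writing $Z_A$ and $B_A$ to show the dependence on $A$, equations (A.2)–(A.4) give

$$1+\mathrm{err}(e)=\frac{\mathbb E\widehat P(e)^2}{P(e)^2}\le\frac1{P(e)}\sum_A\theta^{|A|}\sum_\beta Z_A(\beta,e).\tag{A.5}$$

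For fixed values on $B_A$, the quantity $Z_A(\beta,e)$ sums to one over all values of the findings outside $B_A$. Hence

$$\sum_e\sum_\beta Z_A(\beta,e)\le d^{|B_A|}\le d^{3\omega|A|}.$$

Multiply (A.5) by $P(e)$ and sum over $e$. There are fewer than $2m$ clusters, so

$$1+\sum_eP(e)\,\mathrm{err}(e)\le\sum_A(\theta d^{3\omega})^{|A|}\le\left(1+\frac{d^{5\omega}}N\right)^{2m}.$$

If all entries are at least $\eta$, restoring the tables of $B_A$ gives

$$P(e)\ge\eta^{|B_A|}\sum_\beta Z_A(\beta,e).$$

Substitution into (A.5), with $d\le1/\eta$, proves the second bound. □

## Appendix B. Proof of Lemma 3

Give the nodes nonnegative lengths $\lambda(v)$ with total one. The length of a trek is the sum of the lengths of its nodes. Let $\mathrm{dist}$ be the shortest-chain pseudometric on findings. It is finite on $W$, since otherwise some set $Y$ splitting $W$ would have $\kappa(Y)=0$.

Fix a nonempty $S\subseteq W$. Put $\phi(y)=\mathrm{dist}(S,y)$ and $Y_\rho=\{y:\phi(y)\le\rho\}$. We first prove

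$$\int_0^\infty\tau(Y_\rho)\,d\rho\le2.\tag{B.1}$$

Ignore all edges leaving findings, and allow paths consisting of one node. Define

$$\begin{aligned}a(v)&=\min\{\phi(y)+\lambda(\pi):\ \pi\text{ is a directed path from $v$ to a finding }y\},\\ b(v)&=\min\{a(u)+\lambda(\pi\setminus\{u\}):\ \pi\text{ is a directed path from $u$ to }v\}.\end{aligned}$$

The triangle inequality gives $b(y)\ge\phi(y)$ for every finding $y$.

Consider a trek from $y\in Y_\rho$ to $y'\notin Y_\rho$. Start with the number $\phi(y)\le\rho$. Read the values of $a$ from $y$ up to the top, and then the values of $b$ down to $y'$. The step at a node $v$ increases the current number by at most $\lambda(v)$, and the final number exceeds $\rho$. The trek therefore meets

$$B_\rho=\{v:\ a(v)\text{ or }b(v)\text{ lies in }(\rho,\rho+\lambda(v)]\}.$$

Each $v$ belongs to $B_\rho$ for a set of $\rho$ of measure at most $2\lambda(v)$. This proves (B.1).

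Since $W$ is well linked, Lemma 2(A) and (B.1) give

$$\sum_{\{y,y'\}\subseteq W}|\phi(y)-\phi(y')|=\int_0^\infty|W\cap Y_\rho|\,|W\setminus Y_\rho|\,d\rho\le q\int_0^\infty\kappa(Y_\rho)\,d\rho\le4q.$$

We now use Bourgain's embedding theorem in the following form [21]. For every pseudometric on $q\ge2$ points there is a distribution on nonempty subsets $S$ such that, for all $y,y'$,

$$\mathbb E\,|\mathrm{dist}(S,y)-\mathrm{dist}(S,y')|\ge\frac{\mathrm{dist}(y,y')}{C\log q},$$

where $C$ is an absolute constant. Averaging the previous inequality over $S$ shows that the distances between pairs in $W$ sum to $O(q\log q)$. Since $|W_1||W_2|\ge q^2/5$, their average over $W_1\times W_2$ is $O(\log q/q)$.

The length of a chain is the $\lambda$-weighted sum of its loads. Thus, for every probability vector $\lambda$ on $V$, there is a choice of one chain per pair whose average $\lambda$-weighted load is $O(\log q/q)$. There are finitely many such choices. By the minimax theorem, some distribution on them has expected load $O(\log q/q)$ at every node. Its marginals for the individual pairs are the required distributions. □
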